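\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Dykstra's algorithm: Zero, one and two kinks]{Primal convergence rates of distributed Dykstra's algorithm with level sets: zero, one and two kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68W15, 65K05, 90C25, 90C30}
\keywords{Distributed optimization, level sets, Dykstra's algorithm}

\begin{abstract}
We study how fast the iterates of the distributed Dykstra's algorithm approach the solution when sets and functions are accessed through subgradients. Call a node that uses subgradients a kink if two or more of its smooth pieces are active at the solution. With no kinks, the convergence is linear. With one nondegenerate kink, the squared error is $O(1/n^2)$ for every asynchronous schedule with bounded rounds. This rate had been observed numerically. With two nondegenerate kinks it is false in general: the squared error need not be $o(1/n)$, even in cyclic order.
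\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Fix a Euclidean space $X$ and a connected graph $(V,E)$. We are interested in the problem
\begin{equation}\label{eq:P}
\min_{x\in X}\sum_{i\in V}\big[f_i(x)+\tfrac12\|x-\bar x_i\|^2\big].
\end{equation}
Node $i$ knows a convex function $g_i:X\to\mathbb R$. Either $f_i=g_i$ (a \emph{function node}), or $f_i$ is the indicator function of $C_i:=\{x:g_i(x)\le0\}$ (a \emph{level set node}). Projecting a point onto $\bigcap_iC_i$ is a special case.

Dykstra's algorithm \cite{Dyk83,BD85} solves this special case by projecting onto one set at a time, which amounts to dual block coordinate ascent \cite{Han88}. With exact projections, linear rates are known for polyhedra \cite{DH94} and, under a relative interior condition, for a class of cone reducible sets \cite{WP23}. If only values and subgradients of $g_i$ are available, then $C_i$ has to be replaced by halfspaces that contain it, as in \cite{BCRZ03}.

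In Pang's distributed Dykstra's algorithm \cite{Pan18a,Pan18b}, each such node stores one halfspace or one affine minorant, and merges every new linearization into it. No step sizes are needed. For a single set, the method is of Haugazeau's type \cite{Hau68}, for which \cite{Pan15} gives an $O(1/n)$ bound on the squared distance to the solution. For a network, \cite{Pan18b} proves an $O(1/n^{1/3})$ bound on the duality gap, and so on the squared distance. Linear convergence is proved in \cite{Pan18a} when all nodes are smooth function nodes.

The experiments in \cite{Pan18b} show more than this. Smooth level sets give linear convergence. Nonsmooth level sets give a duality gap of order $1/n$, but a squared distance of order $1/n^2$. Both observations are left unexplained there. The second cannot follow from a better estimate of the gap, since the iterates beat the bound that the true gap provides.

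For one function node, the algorithm is dual to the Frank--Wolfe method with line search \cite{Bac15}, whose objective values are known to converge slowly because of zigzagging \cite{CC68}. The closest analyses of iterates that we know are \cite{Bac20,Har26}. They treat one block, a polytope and prescribed step sizes, and \cite{Har26} also rescales the error, as we do in Section \ref{sec:one}. Here there are many blocks, the sets are curved, and each node generates its own step sizes.

\subsection{Contributions of this paper}

As in the experiments of \cite{Pan18b}, let each $g_i$ be a maximum of smooth convex pieces. A \emph{kink} is a node that works with linearizations and has at least two pieces active at the solution. Let $\rho_n$ be the distance to the solution in round $n$. We prove the following.
\begin{itemize}
\item With no kinks, $\rho_n$ converges linearly. Slater's condition suffices (Theorem \ref{thm:zero}).
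\item With one kink and a nondegenerate solution, either $\rho_n$ converges linearly, or both $\rho_n$ and the duality gap are of exact order $1/n$ (Theorem \ref{thm:one}).
\item With two kinks and a nondegenerate solution, one can have $\limsup\sqrt n\rho_n>0$, in a fixed cyclic order (Theorem \ref{thm:two}). This is the worst possible behavior, since $\rho_n=O(1/\sqrt n)$ always holds (Lemma \ref{lem:round}).
\end{itemize}
The first two results allow asynchronous schedules and time-varying graphs.

We also identify the obstruction. Each kink has a \emph{clock}, which records how much it has discounted its old linearizations. For any number of kinks, $\rho_n$ is of order $1/n$ if the ratios of the clocks converge at a polynomial rate, and $\rho_n\le n^{-1+o(1)}$ if every clock is regularly varying. The counterexample has a clock that oscillates forever on the scale of $\log n$.

Experiments 3 and 4 of \cite{Pan18b} have at least two kinks, so for them our rates are conditional on the clocks. These can be read off a run, but we have not done so. We do not know whether the rate can fail for a periodic schedule when every kink has only two active pieces.

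\subsection{Notation}

We write $P_T$ for the orthogonal projection onto a subspace $T$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the problem and on the run but not on the round. We write $a\asymp b$ if $a\lesssim b\lesssim a$. A superscript $+$ marks the value after a step.

\section{Preliminaries}

The following is assumed throughout.

\begin{assumption}\label{ass:basic}
Each $g_i$ is the maximum of finitely many convex $C^3$ functions $g_{ij}:X\to\mathbb R$. There is a point $x^\circ$ with $g_i(x^\circ)<0$ for all level set nodes $i$.
\end{assumption}

We state the algorithm of \cite{Pan18b} for \eqref{eq:P}, one block at a time, in the variables that the nodes store. Each node is designated as \emph{exact} or \emph{cutting}.

\begin{alg}\label{alg}
Node $i$ stores $x_i\in X$ and an affine function $\ell_i\le f_i$ with gradient $z_i$. Initially,
\begin{equation}\label{eq:inv}
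\textstyle\sum_i(x_i+z_i)=\sum_i\bar x_i.
\end{equation}
An \emph{averaging step} on an edge replaces the points at its two ends by their midpoint. A \emph{node step} at $i$ with model $m$ sets
\begin{gather*}
x_i^+=\arg\min_x\big[m(x)+\tfrac12\|x-x_i-z_i\|^2\big],\qquad z_i^+=x_i+z_i-x_i^+,\\
\ell_i^+=m(x_i^+)+\ip{z_i^+}{\cdot-x_i^+}.
\end{gather*}
The model is one of the following.
\begin{enumerate}
\item[(a)] At an exact node, $m=f_i$.
\item[(b)] At a cutting node, pick $j$ with $g_{ij}(x_i)=g_i(x_i)$, and let $\tilde g$ be the linearization of $g_{ij}$ at $x_i$. Then $m=\max\{\ell_i,\tilde g\}$ at a function node, and $m$ is the indicator function of $\{\ell_i\le0,\ \tilde g\le0\}$ at a level set node.
\item[(c)] A cutting level set node may also use the indicator function of $\{\ell_i\le0\}$.
\end{enumerate}
Round $n=1,2,\dots$ consists of at most $\bar w$ steps, in any order. In each round the averaged edges connect $V$, and every node makes a step of type (a) or (b).
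\end{alg}

All steps preserve \eqref{eq:inv}, and all models satisfy $\ell_i\le m\le f_i$. Translate $X$ so that \emph{the solution of \eqref{eq:P} is $0$}, and add constants so that $g_i(0)=0$ at function nodes. By Assumption \ref{ass:basic}, there are $z_i^*\in\partial f_i(0)$ with $\sum_iz_i^*=\sum_i\bar x_i$. Let
\[
a_i:=-\ell_i(0)\ge0\quad\text{and}\quad h:=\textstyle\sum_i\big[a_i+\tfrac12\|x_i\|^2\big].
\]
The dual objective value is $\sum_i\min_x[\ell_i(x)+\ip{\bar x_i-x_i-z_i}{x}+\frac12\|x-\bar x_i\|^2]$. The $i$th minimum is attained at $x_i$, and comparing with $x=0$ shows that $h$ is the duality gap.

An averaging step lowers $h$ by half the sum of the squared displacements. For a node step, direct substitution gives
\begin{equation}\label{eq:dec}
h-h^+=\min_x\big[(m-\ell_i)(x)+\tfrac12\|x-x_i\|^2\big],\quad\text{with minimizer }x_i^+.
\end{equation}
Let $h_n$ be the gap at the start of round $n$, and let $d_n:=\sqrt{h_n-h_{n+1}}$. A \emph{point of round $n$} is the value of some $x_i$ at some moment of that round. We let $\rho_n$ be the largest norm of such a point.

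\begin{lem}\label{lem:round}
The vectors $x_i$ and $z_i$ are bounded, and the points of round $n$ are within $O(d_n)$ of each other. If $x$ is within $O(d_n)$ of these points, then the following hold.
\begin{enumerate}
\item During the round, $z_i$ changes by $O(d_n)$ and $\ell_i(x)$ changes by $O(d_n^2)$.
\item During the round, $g_i(x)-\ell_i(x)\lesssim d_n$ at function nodes, while $g_i(x)\lesssim d_n$ and $|\ell_i(x)|\lesssim d_n$ at level set nodes.
\end{enumerate}
Moreover, $h_n\lesssim d_n$. Hence $h_n=O(1/n)$ and $\rho_n=O(1/\sqrt n)$.
\end{lem}

\begin{proof}
The $x_i$ and $a_i$ are bounded because $h$ does not increase. At a function node, $z_i$ is a convex combination of its initial value and subgradients at bounded points. By \eqref{eq:inv}, the sum of the $z_i$ over the level set nodes is therefore bounded. A ball of some radius $c>0$ about $x^\circ$ lies in every $C_i$, so $c\|z_i\|\le-\ell_i(x^\circ)=a_i-\ip{z_i}{x^\circ}$. Summing over the level set nodes bounds each $z_i$.

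Every step moves the $x_i$ and $z_i$ by at most $\sqrt2d_n$. Since the averaged edges connect $V$, the points of the round are within $O(d_n)$ of each other. Claim (1) follows from \eqref{eq:dec} and
\[
(\ell_i^+-\ell_i)(x)=(m-\ell_i)(x_i^+)+\ip{z_i^+-z_i}{x-x_i^+}.
\]
After a step of type (b), we have $\tilde g(x_i^+)\le\ell_i^+(x_i^+)$, and the right side is $0$ at a level set node. Also, $\tilde g(x_i)=g_i(x_i)$. For type (a), the same holds with $g_i$ in place of $\tilde g$. This gives (2).

Let $x$ be a point of the round. We have $\ip{z_i^*}{x}\le g_i(x)$ at function nodes, and $\ip{z_i^*}{x}\le c_ig_i(x)$ with a fixed $c_i\ge0$ at level set nodes. In both cases, (2) gives $a_i\le\ip{z_i-z_i^*}{x}+O(d_n)$. Summing and using \eqref{eq:inv}, we get $\sum_ia_i+|V|\|x\|^2\lesssim d_n$. So $h_n\lesssim d_n$. Thus $h_{n+1}\le h_n-ch_n^2$ for some $c>0$, which gives $h_n=O(1/n)$. Lastly, $\rho_n^2\le2h_n$.
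\end{proof}

From now on, $n$ is large. At a level set node with $g_i(0)<0$, the points $x_i^+$ are eventually interior to $C_i$. Then $\ell_i=0$, and we regard the node as an exact function node with $f_i=0$. So $g_i(0)=0$ for all $i$. Let $I_i:=\{j:g_{ij}(0)=0\}$. Only these pieces can attain the maximum near $0$.

\begin{defn}
A \emph{kink} is a cutting node $i$ with $|I_i|\ge2$. The set of kinks is $K$.
\end{defn}

\section{The case of no kinks}

Call $\mu=(\mu_j)_{j\in I_i}$ \emph{admissible} for node $i$ if $\mu\ge0$ and, at a function node, $\sum_j\mu_j=1$. Then $L_i^\mu:=\sum_j\mu_jg_{ij}$ satisfies $L_i^\mu\le f_i$ and $L_i^\mu(0)=0$.

\begin{lem}\label{lem:smooth}
Let $i\notin K$. For each large $n$, there is an admissible $\mu=O(1)$ with the following property. At every moment of round $n$, and for $x$ within $O(d_n)$ of its points,
\begin{gather}
(L_i^\mu-\ell_i)(x)=O(d_n^2),\qquad z_i=\nabla L_i^\mu(x)+O(d_n),\label{eq:sm1}\\
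L_i^{\mu'}(x)-L_i^\mu(x)\lesssim d_n(\|\mu'-\mu\|+\|x\|)\quad\text{for all admissible }\mu'.\label{eq:sm2}
\end{gather}
At a cutting level set node, we also have $\min\{\mu,|g_i(x)|\}\lesssim d_n$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:round}(1), it suffices to consider one moment. After an exact step, the KKT conditions give an admissible $\mu$ such that $\ell_i$ is the linearization of $L_i^\mu$ at $x_i$, and $L_i^{\mu'}(x_i)\le f_i(x_i)=L_i^\mu(x_i)$. At a level set node, $\ell_i(x^\circ)\le L_i^\mu(x^\circ)$ bounds $\mu$. Both formulas follow.

Next, consider the moment before a step of type (b). Here $g_i$ is smooth near $0$. We have $\ell_i\le\mu g_i$, where $\mu=1$ at a function node, and $\mu\ge0$ comes from Lagrange duality at a level set node. Evaluating at $x^\circ$ again bounds $\mu$. Let $G:=(\mu g_i-\ell_i)(x_i)$, which tends to $0$. The function $\mu g_i-\ell_i$ is nonnegative and has a Lipschitz gradient near $0$, so $\|\mu\nabla g_i(x_i)-z_i\|^2\le CG$. Since $m\ge(1-t)\ell_i+t\mu\tilde g$ for $t\in[0,1]$, formula \eqref{eq:dec} gives $d_n^2\ge tG-\frac12Ct^2G$. So $G\lesssim d_n^2$, and \eqref{eq:sm1} follows.

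At a function node, \eqref{eq:sm2} is trivial. At a level set node, \eqref{eq:sm1} and $\ell_i^+(x_i^+)=0$ give $\mu|g_i(x_i^+)|\lesssim d_n^2$, which proves the last claim. By Lemma \ref{lem:round}(2), either $|g_i(x)|\lesssim d_n$, or else $g_i(x)<0$ and $\mu\lesssim d_n$. Each case gives \eqref{eq:sm2}.
\end{proof}

The next proof uses an error bound for degenerate KKT systems in the manner of \cite{HG99}.

\begin{thm}\label{thm:zero}
If there are no kinks, then $h_n$ and $\rho_n$ converge to zero linearly.
\end{thm}

\begin{proof}
Let $x$ be a point of round $n$, and let $\mu$ collect the multipliers in Lemma \ref{lem:smooth}. Write $L^\mu=\sum_iL_i^\mu$. By \eqref{eq:inv} and \eqref{eq:sm1},
\begin{equation}\label{eq:kkt}
|V|x+\nabla L^\mu(x)=\textstyle\sum_i\bar x_i+O(d_n).
\end{equation}
By Hoffman's error bound for linear systems, there is an admissible $\mu'$ with $\nabla L^{\mu'}(0)=\sum_i\bar x_i$ and $\|\mu'-\mu\|\lesssim d_n+\|x\|$. Take the inner product of \eqref{eq:kkt} with $x$ and use convexity to get
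\[
|V|\|x\|^2\le L^{\mu'}(x)-L^\mu(x)+O(d_n\|x\|)\overset{\eqref{eq:sm2}}{\lesssim}d_n(d_n+\|x\|).
\]
So $\|x\|\lesssim d_n$. By \eqref{eq:sm1},
\[
a_i=\ip{z_i}{x}-\ell_i(x)=\ip{\nabla L_i^\mu(x)}{x}-L_i^\mu(x)+O(d_n^2)=O(d_n^2).
\]
Therefore $h_n\lesssim d_n^2=h_n-h_{n+1}$.
\end{proof}

\section{The case of one kink, and of kinks that keep pace}\label{sec:one}

For $j\in I_i$, let $s_{ij}:=\nabla g_{ij}(0)$ and $H_{ij}:=\nabla^2g_{ij}(0)$. Let $N_i$ be the subspace parallel to the affine hull of $\partial f_i(0)$. Put $T_i:=N_i^\perp$ and $U:=\bigcap_iT_i$. This section assumes the following.

\begin{assumption}[Nondegeneracy]\label{ass:nd}
\leavevmode
\begin{enumerate}
\item The sum of the subspaces $N_i$ is direct.
\item Each $z_i^*$ is in the relative interior of $\partial f_i(0)$.
\item For each $i$, there is a $C^2$ manifold $\mathcal M_i$ through $0$, with tangent space $T_i$ there, on which the $g_{ij}$, $j\in I_i$, coincide. At a level set node they vanish on $\mathcal M_i$.
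\item At a kink, no $s_{ij}$ equals $z_i^*$ (function node) or is parallel to $z_i^*$ (level set node).
\end{enumerate}
\end{assumption}

All four conditions hold if \eqref{eq:P}, written as a smooth nonlinear program, has linearly independent active gradients and strictly complementary multipliers. Condition (3) is a form of partial smoothness \cite{Lew02}.

Since $a_i\to0$, cluster points of $z_i$ lie in $\partial f_i(0)$. So $z_i\to z_i^*$ by \eqref{eq:inv} and condition (1). Let
\[
w_i:=P_{T_i}(z_i-z_i^*)\quad\text{and}\quad w:=\textstyle\sum_{i\in K}w_i.
\]
A step at a kink gives $\ell_i^+=\theta\ell_i+\lambda\tilde g$ with multipliers $\theta,\lambda\ge0$. Here $\theta+\lambda=1$ at a function node, and $\lambda=0$ for type (c). Condition (4) and $\|z_i^+-z_i\|\lesssim d_n$ show that
\begin{equation}\label{eq:theta}
|\theta-1|+\lambda\lesssim d_n.
\end{equation}
If piece $j$ is used, then
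\begin{equation}\label{eq:step}
\begin{aligned}
a_i^+&=\theta a_i+\lambda e,\quad\text{where }0\le e\lesssim\|x_i\|^2,\\
w_i^+&=\theta w_i+\lambda P_{T_i}H_{ij}x_i+O(\lambda\|x_i\|^2).
\end{aligned}
\end{equation}
In particular, either $a_i>0$ in all late rounds, or $a_i=0$ in all late rounds.

\begin{defn}
A kink is \emph{loose} if $a_i>0$ in all late rounds. Fix a large $n_0$. The \emph{clock} $Q_i$ of a kink is the product of the numbers $1/\theta$ over its steps from round $n_0$ on. Its value at the start of round $n$ is $Q_i(n)$.
\end{defn}

Looseness is the usual case. A kink with strictly convex pieces is loose unless all its late steps with $\lambda>0$ linearize exactly at the solution. Changing $n_0$ only multiplies a clock by a constant.

Fix admissible multipliers whose functions $L_i$ satisfy $\nabla L_i(0)=z_i^*$, and let $H_i:=\nabla^2L_i(0)$. Let $B$ be the positive definite operator $P_U(|V|I+\sum_{i\notin K}H_i)$ on $U$, and let $M:=B^{-1}P_U$. The next lemma shows that the rest of the network follows the kinks.

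\begin{lem}\label{lem:reduce}
Let $A_n$ and $\omega_n$ be the largest values of $\sum_{i\in K}a_i$ and $\sum_{i\in K}\|w_i\|$ in round $n$. Then $\|w_i\|^2\lesssim a_i$ for all $i$. At every moment of round $n$, every point $x$ of the round satisfies
\begin{equation}\label{eq:follow}
x=-Mw+O(d_n+\omega_n^2).
\end{equation}
Moreover, there is $\chi\in(0,1)$ such that
\begin{equation}\label{eq:d}
d_n^2\lesssim\chi^n+\sum_{k=n_0}^n\chi^{n-k}(A_k^2+\omega_k^3).
\end{equation}
\end{lem}

\begin{proof}
Near $0$, write $\mathcal M_i=\{t+\psi_i(t):t\in T_i\}$, where $\psi_i(t)\in N_i$ and $\psi_i(t)=O(\|t\|^2)$. On $\mathcal M_i$ we have $\ell_i\le f_i=L_i$. Expanding this inequality gives
\begin{equation}\label{eq:lower}
a_i\ge\ip{w_i}{t}-\tfrac12\ip{t}{H_it}-C(\|z_i-z_i^*\|+\|t\|)\|t\|^2\quad\text{for small }t\in T_i.
\end{equation}
Taking $t$ to be a small multiple of $w_i$ gives $\|w_i\|^2\lesssim a_i$.

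Let $S_i=\{s_{ij}-z_i^*\}_{j\in I_i}$ at a function node, and $S_i=\{s_{ij}\}_{j\in I_i}\cup\{-z_i^*\}$ at a level set node. By Assumption \ref{ass:nd}(2),
\begin{equation}\label{eq:sharp}
\|P_{N_i}v\|\lesssim\max_{s\in S_i}\ip{s}{v}\quad\text{for all }v\in X.
\end{equation}
Write $d=d_n$. Let $r$ be $d$ plus the largest value of any $\|x_i\|+\|z_i-z_i^*\|$ in the round. Then $r\to0$.

\textbf{Step 1: Nodes $i\notin K$.} We claim that there is $\xi\in\mathcal M_i$, within $O(d)$ of the points of the round, such that $(L_i-\ell_i)(\xi)=O(d^2)$ throughout the round.

At a cutting function node, this is \eqref{eq:sm1}. At a cutting level set node, $z_i^*\ne0$ keeps $\mu$ away from zero. So $|g_i(x)|\lesssim d$ by Lemma \ref{lem:smooth}, and we apply \eqref{eq:sm1} at a nearest zero $\xi$ of $g_i$.

At an exact node, let $\xi$ be the point just after its step. We show that $\xi\in\mathcal M_i$ by an identification argument as in \cite{HL04}. Write $\xi=\xi'+\nu$ with $\xi'\in\mathcal M_i$ and $\nu\in N_i$. By convexity,
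\[
\ip{\nabla g_{ij}(\xi')}{\nu}\le f_i(\xi)-f_i(\xi')\le\ip{z_i}{\nu}\quad\text{for all }j\in I_i,
\]
and the middle term is $0$ at a level set node. So \eqref{eq:sharp} gives $\|\nu\|\le o(1)\|\nu\|$. Hence $\nu=0$ and $\ell_i(\xi)=L_i(\xi)$. Lemma \ref{lem:round}(1) completes the proof of the claim.

The function $t\mapsto(L_i-\ell_i)(t+\psi_i(t))$ is nonnegative and has bounded second derivatives. So its gradient at $P_{T_i}\xi$ is $O(d)$. Both $\psi_i'(P_{T_i}\xi)$ and $\nabla L_i(\xi)-z_i$ are $O(r)$, so
\begin{equation}\label{eq:tang}
P_{T_i}(\nabla L_i(\xi)-z_i)=O(d+r^2)\quad\text{and}\quad P_{N_i}\xi=O(r^2).
\end{equation}
Thus $w_i=P_{T_i}H_ix+O(d+r^2)$ and $P_{N_i}x=O(d+r^2)$.

\textbf{Step 2: Proof of \eqref{eq:follow}.} At a kink, $\ell_i(x)\le\ip{z_i^*}{x}+r^2$. Together with Lemma \ref{lem:round}(2), $\ip{s_{ij}}{x}\le g_i(x)$ and \eqref{eq:sharp}, this gives $P_{N_i}x=O(d+r^2)$ as well. So $x$ is within $O(d+r^2)$ of $U$. Projecting $\sum_i(x_i+z_i-z_i^*)=0$ onto $U$ now gives $x=-Mw+O(d+r^2)$.

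It follows that all $x_i$ and all $w_i$ are $O(d+r^2+\omega_n)$. By \eqref{eq:inv} and Assumption \ref{ass:nd}(1), so are the vectors $P_{N_i}(z_i-z_i^*)$. Therefore $r\lesssim d+\omega_n$, which proves \eqref{eq:follow}.

\textbf{Step 3: Proof of \eqref{eq:d}.} At any moment of the round, let $\hat x:=-Mw$ and
\[
F:=h-\textstyle\sum_{i\in K}a_i-\tfrac12\ip{w}{Mw}.
\]
Since $\hat x\in U$, we have $\sum_i\ip{x_i+w_i}{\hat x}=0$. This gives the identity
\[
F=\sum_{i\in V}\tfrac12\|x_i-\hat x\|^2+\sum_{i\notin K}\big[a_i-\ip{w_i}{\hat x}+\tfrac12\ip{\hat x}{H_i\hat x}\big].
\]
Each bracket is at least $-Cr\omega_n^2$ by \eqref{eq:lower}. It also equals $(L_i-\ell_i)(\hat x)+O(r^3)$. Expanding about $\xi$ and using \eqref{eq:tang} shows that this is $O(d^2+r^3)$. So the value $F_{n+1}$ at the end of round $n$ satisfies
\begin{equation}\label{eq:F1}
-\tfrac14d^2-C\omega_n^3\le F_{n+1}\le C(d^2+\omega_n^3).
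\end{equation}
By \eqref{eq:theta}, \eqref{eq:step} and $r^2\lesssim d^2+A_n$, the terms $\sum_Ka_i$ and $\ip{w}{Mw}$ change by $O(dA_n+d^3)$ in the round. Since $h$ drops by $d^2$,
\begin{equation}\label{eq:F2}
F_n-F_{n+1}\ge\tfrac12d^2-CA_n^2.
\end{equation}
With the upper bound in \eqref{eq:F1}, this gives $F_{n+1}\le\chi F_n+C(A_n^2+\omega_n^3)$ for some $\chi\in(0,1)$. With the lower bound, it gives $\frac14d^2\le F_n+C(A_n^2+\omega_n^3)$. These two inequalities prove \eqref{eq:d}.
\end{proof}

We need a theorem of Aharoni, Duchet and Wajnryb \cite{ADW84} (see also \cite{Mes96}): in a Euclidean space, every sequence of successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded. The hyperplanes need not intersect. Versions with averages and perturbations appear in \cite{RC26}. We derive the form that we use.

\begin{lem}\label{lem:ADW}
Fix finitely many nonzero linear functionals $u_l$ on a Euclidean space. There is a constant $C$ with the following property. Suppose that, for $k<k'$, the point $W_{k+1}-e_k$ is a convex combination of $W_k$ and its projections onto hyperplanes $\{u_l=b\}$ with $|b|\le R$. Then $\|W_{k'}\|\le\|W_0\|+CR+\sum_{k<k'}\|e_k\|$.
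\end{lem}

\begin{proof}
The set of points reachable from $0$ by projections onto the hyperplanes $\{u_l=\pm1\}$ is bounded. Otherwise, since projections are nonexpansive, we could concatenate finite sequences to form one unbounded sequence. Let $D$ be its closed convex hull, which contains $0$. The projections are affine maps, so they map $D$ into itself. So do their convex combinations, which include the projections onto $\{u_l=b\}$ for $|b|\le1$. Hence the distance from $W_k$ to $RD$ grows by at most $\|e_k\|$ in step $k$.
\end{proof}

\begin{thm}\label{thm:one}
Suppose Assumption \ref{ass:nd} holds.
\begin{enumerate}
\item If no kink is loose, then $h_n$ and $\rho_n$ converge to zero linearly.
\item If exactly one kink is loose, then $\rho_n\asymp h_n\asymp1/n$. The same holds for several loose kinks if, for some $\epsilon>0$, any two of them satisfy $Q_i(n)/Q_k(n)=c_{ik}+O(n^{-\epsilon})$ with $c_{ik}>0$.
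\item Suppose each loose kink has an index $\kappa_i$ such that $Q_i(\lfloor tn\rfloor)/Q_i(n)\to t^{\kappa_i}$, locally uniformly in $t\ge1$. Then $\rho_n=O(n^{-\beta})$ for every $\beta<1$.
\end{enumerate}
In particular, $\rho_n^2=O(1/n^2)$ for every schedule if there is only one kink.
\end{thm}

\begin{proof}
A kink that is not loose has $a_i=0$, and so $w_i=0$. Such kinks can be left out of all sums. Part (1) follows from \eqref{eq:d} and $h_n\lesssim d_n$.

At a loose kink, $Q_ia_i$ is nondecreasing by \eqref{eq:step}. So
\begin{equation}\label{eq:Qlow}
Q_i(n)\gtrsim1/h_n\gtrsim n.
\end{equation}
Let $\bar Q_i=Q_i$ at a function node, and $\bar Q_i=-Q_i\ip{z_i}{x^\circ}$ at a level set node, where $\ip{s_{ij}}{x^\circ}\le g_i(x^\circ)<0$. In both cases, $\bar Q_i\asymp Q_i$ and $\bar Q_i^+-\bar Q_i\asymp\lambda Q_i$. So $Q_i$ is nondecreasing up to a constant factor. Comparison with an integral shows that, summing over the steps of node $i$ up to round $n$,
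\begin{equation}\label{eq:sum}
\textstyle\sum\lambda Q_i^\sigma\lesssim Q_i(n)^\sigma\ \text{ if }\sigma>0,\qquad\sum\lambda Q_i^\sigma\lesssim1\ \text{ if }\sigma<0.
\end{equation}
If the terms of the first sum are multiplied by factors that tend to zero, then the sum is $o(Q_i(n)^\sigma)$.

\textbf{Part (2).} Let $\Lambda_n$ be the clock of one loose kink at the start of round $n$. Then $\Lambda_{n+1}/\Lambda_n\to1$. After scaling the clocks by constants and decreasing $\epsilon$, \eqref{eq:theta} gives $Q_i=\Lambda_n(1+O(n^{-\epsilon}))$ throughout round $n$. Define
\[
W:=M\textstyle\sum_{i\in K}Q_iw_i\in U.
\]
By \eqref{eq:follow}, every point $x$ of round $n$ satisfies
\begin{equation}\label{eq:offset}
\Lambda_nx=y-W,\quad\text{where}\quad\|y\|\lesssim Y_n:=\Lambda_n(d_n+\omega_n^2+n^{-\epsilon}\omega_n).
\end{equation}
The vector $W$ changes only in steps at kinks. For such a step, let $\gamma=\lambda Q_i^+/\Lambda_n$, which tends to $0$. Write $H_{ij}=\sum_lu_lu_l^T$. By \eqref{eq:step} and $MP_{T_i}=M$,
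\[
W^+=W-\gamma\sum_l\big(\ip{u_l}{W}-\ip{u_l}{y}\big)Mu_l+O(\lambda\Lambda_n\rho_n^2).
\]
Give $U$ the inner product $\ip{\cdot}{B\cdot}$. Then $Mu_l$ is the gradient of $\ip{u_l}{\cdot}$ on $U$. Apart from the error term, $W^+$ is thus a convex combination of $W$ and its projections onto the hyperplanes $\{\ip{u_l}{\cdot}=\ip{u_l}{y}\}$, where terms with $Mu_l=0$ are omitted. Lemma \ref{lem:ADW} and \eqref{eq:offset} give
\begin{equation}\label{eq:key}
\Lambda_n\rho_n\lesssim1+\max_{k\le n}Y_k+\sum\lambda\Lambda_k\rho_k^2,
\end{equation}
where the sum is over the steps at loose kinks in the rounds $k$ from $n_0$ to $n$.

Fix $\beta\in(2/3,1)$ with $\beta+\epsilon\ge1$, and let $R_n:=1+\max_{k\le n}\Lambda_k^\beta\rho_k$. In a step, $Q_iw_i$ changes by $O(\lambda Q_i\rho_n)$ and $Q_ia_i$ changes by $O(\lambda Q_i\rho_n^2)$. Since $\rho_n\to0$, \eqref{eq:sum} gives
\[
\omega_n\lesssim R_n\Lambda_n^{-\beta}\quad\text{and}\quad A_n=o(R_n\Lambda_n^{-\beta}).
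\]
Since $\omega_n\to0$, \eqref{eq:d} then gives $d_n=o(R_n\Lambda_n^{-\beta})$. So the right side of \eqref{eq:key} is $o(R_n\Lambda_n^{1-\beta})$. That is, $\Lambda_n^\beta\rho_n=o(R_n)$, which forces $R_n$ to be bounded.

We now have $\rho_n+\omega_n\lesssim\Lambda_n^{-\beta}$. By \eqref{eq:sum} with $\sigma=1-2\beta$, the sum in \eqref{eq:key} is bounded and $A_n\lesssim1/\Lambda_n$. Since $3\beta>2$, \eqref{eq:d} gives $d_n\lesssim1/\Lambda_n$. With \eqref{eq:Qlow} and $h_n\lesssim d_n$, we get $h_n\asymp d_n\asymp1/\Lambda_n$. So $h_n-h_{n+1}\asymp h_n^2$, which gives $h_n\asymp1/n$ and $\Lambda_n\asymp n$. Thus $Y_n$ is bounded, and \eqref{eq:key} gives $\rho_n\lesssim1/n$.

For the lower bound, take a step of type (b) at a loose kink. The inequality $\tilde g(x_i^+)\le\ell_i^+(x_i^+)$ gives $a_i^+\lesssim\rho_n$, while $a_i^+\gtrsim1/\Lambda_n$.

\textbf{Part (3).} By \eqref{eq:Qlow}, $\kappa_i\ge1$. Let $\mathbf w$ list the $w_i$ of the loose kinks. By \eqref{eq:step} and \eqref{eq:follow},
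\begin{equation}\label{eq:lin}
w_i^+=w_i-(1-\theta)w_i-\lambda P_{T_i}H_{ij}Mw+O(d_n^2+d_nh_n).
\end{equation}
Fix an integer $t>1$. Over the rounds from $n$ to $tn$, we have $\sum d_k^2\le h_n$, and so $\sum d_k=O(1)$. Thus $\mathbf w(tn)=\Phi_n\mathbf w(n)+O(1/n)$, where $\Phi_n$ is the product of the linear maps in \eqref{eq:lin}. The partial products are bounded.

Sum over the steps of node $i$ in the rounds from $n$ to $t'n$, where $t'\le t$. We get $\sum(1-\theta)=\kappa_i\log t'+o(1)$. Since $z_i\to z_i^*$, we also get $\sum\lambda s_{ij}=(\kappa_i\log t')z_i^*+o(1)$. By Assumption \ref{ass:nd}(3), the form $H_{ij}+\ip{s_{ij}}{\psi_i''(0)}$ on $T_i$ does not depend on $j$, and it is zero at a level set node. It follows that
\[
\textstyle\sum\lambda P_{T_i}H_{ij}P_{T_i}=(\kappa_i\log t')P_{T_i}H_iP_{T_i}+o(1).
\]
So the increments of the linear maps add up to $-(\log t')\mathbf A+o(1)$, where $(\mathbf A\mathbf w)_i=\kappa_i(w_i+P_{T_i}H_iMw)$.

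Split the rounds into $p$ nearly equal groups. In each group, the product equals the identity plus the sum of the increments, up to $O((\sum d_k)^2)$. By the Cauchy--Schwarz inequality, these errors total $O(1/p)$. Letting $n\to\infty$ and then $p\to\infty$ gives $\Phi_n\to t^{-\mathbf A}$.

We have $\mathbf A=D+SG$, where $D=\mathrm{diag}(\kappa_iI)$, the operator $S=\mathrm{diag}(\kappa_iP_{T_i}H_iP_{T_i})$ commutes with $D$, and $S$ and $G$ are symmetric positive semidefinite. So $\mathbf A$ has the same eigenvalues as $D+S^{1/2}GS^{1/2}$. (This is a similarity if $S$ is invertible, and follows by continuity otherwise.) These eigenvalues are at least $1$.

Given $\beta\in(2/3,1)$, choose $t$ with $\|t^{-\mathbf A}\|<t^{-\beta}$. Iterating gives $\omega_n\lesssim n^{-\beta}$. Then $d_n\lesssim1/n$ by \eqref{eq:d}, and $\rho_n\lesssim n^{-\beta}$ by \eqref{eq:follow}.
\end{proof}

\section{The case of two kinks}

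We show that the conditions on the clocks cannot be dropped. In the example, the two sets curve along a common direction, and the two stored halfspaces tilt in opposite ways along it. The tilts shrink efficiently only while both clocks advance. The second node switches by itself between a fast zigzag and a slow one, so the clocks take turns.

\begin{example}\label{ex}
Let $X=\mathbb R^7$, with coordinates $(u,t,v,\zeta_1,\zeta_2)$ and $v\in\mathbb R^3$. Let $\varepsilon=10^{-6}$. Define the linear forms
\[
(b_1,\dots,b_6)=\big(\tfrac32\varepsilon v_1,\ -\varepsilon v_1,\ v_2,\ -v_2,\ v_2+v_3,\ \varepsilon v_1-\varepsilon^3v_3\big).
\]
Let $\varphi_2=b_2+\frac1{30}(v_2-3b_2)^2$, let $\varphi_3=b_3+(v_3-v_2)^2$, and let $\varphi_j=b_j$ otherwise. There are two cutting level set nodes, with $g_i=G_i-\zeta_i$, where
\[
G_1=\tfrac12u^2+|t|\quad\text{and}\quad G_2=\tfrac12u^2+\max_j\varphi_j(v).
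\]
Let $\bar x_1=\bar x_2=(0,0,0,-\frac12,-\frac12)$. Every round consists of a step of type (b) at node 1, averaging, a step of type (b) at node 2, and averaging. For a sufficiently small $\eta>0$, start from $x_1=x_2=0$ and
\[
\ell_1=\eta u-\tfrac12\eta^2-\zeta_1,\qquad\ell_2=-\eta u-\tfrac12\eta^2-\zeta_2.
\]
\end{example}

The solution is $0$, and $z_i^*$ is the gradient of $-\zeta_i$. The convex hull of the $\nabla b_j$ contains $0$ in its interior. So Assumption \ref{ass:nd} holds, with $\mathcal M_1=\{t=0,\zeta_1=u^2/2\}$ and $\mathcal M_2=\{v=0,\zeta_2=u^2/2\}$.

\begin{thm}\label{thm:two}
In Example \ref{ex}, $\limsup_{n\to\infty}n\rho_n^2>0$, however ties between pieces are broken.
\end{thm}

\begin{proof}
\textbf{Step 1: The tilts.} By induction, $\ell_i=\mu_i(k_i-\zeta_i)$, where $k_i\le G_i$ has the form
\[
k_1=pu-2\hat tt-a',\qquad k_2=-qu-2\ip{\hat v}{v}-a.
\]
In particular, $p^2\le2a'$ and $q^2\le2a$. By \eqref{eq:inv}, before each node step both nodes hold the point with
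\[
u=\tfrac12(\mu_2q-\mu_1p),\quad t=\mu_1\hat t,\quad v=\mu_2\hat v,\quad\zeta_i=\tfrac12(\mu_i-1).
\]
A step replaces $k_i$ by $(1-\lambda)k_i+\lambda\tilde G_i$, where $\tilde G_i$ is the chosen linearization of $G_i$. In this proof, $\lambda$ denotes this normalized \emph{weight}. Since $h\le\eta^2$ and no $\nabla b_j$ vanishes, $\mu_i-1$ and $\lambda$ are $O(\eta)$ at all times.

A step at node 1 gives $p^+=(1-\lambda-\frac12\lambda\mu_1)p+\frac12\lambda\mu_2q$, and node 2 acts symmetrically on $q$. So $p,q>0$. The quantity $\min\{p,q/4\}$ does not decrease at node 1, and it is multiplied by at least $e^{-3\lambda}$ at node 2. By symmetry, over any period in which the weights of the two nodes add up to $\tau_1$ and $\tau_2$,
\begin{equation}\label{eq:tilt}
\min\{p,q\}\text{ is multiplied by at least }\tfrac14e^{-3\min\{\tau_1,\tau_2\}}.
\end{equation}

\textbf{Step 2: The rescaled iteration.} Seeking a contradiction, suppose $\rho_n^2=o(1/n)$. In the coordinates $(u,t,v)$, a step moves the point $x$ by
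\[
-\mu_i^+\lambda(\nabla\tilde G_i-\nabla k_i)-(\mu_i^+-\mu_i)\nabla k_i.
\]
The last term is $o(1/n)$, because $\nabla k_i=O(1/\sqrt n)$ and $\mu_i^+-\mu_i=O(\rho_n)$. At the new point $\tilde G_i\le k_i$, with equality if $\lambda>0$. Therefore
\begin{equation}\label{eq:lam}
\lambda=\frac{G_i(x)-k_i(x)+o(1/n)}{\|\nabla\tilde G_i\|^2+o(1)}.
\end{equation}

At node 1, this reads $\lambda=a'+|\hat t|+o(|\hat t|+1/n)$. We also have
\[
(a')^+=a'-\lambda(a'-o(1/n))\quad\text{and}\quad|\hat t^+|\le(\tfrac12+o(1))|\hat t|+\tfrac12a'+o(1/n).
\]
So $\limsup na'\le1$ and $\limsup n|\hat t|\le1$. Hence the weight of node 1 in round $n$ is eventually at most $3/n$.

From here on, $\lambda$ refers to node 2. Suppose it uses piece $j$, and let $b=b_j(\hat v)$. Then $b=\max_lb_l(\hat v)+O(\|\hat v\|^2)\asymp\|\hat v\|$, and
\begin{gather*}
\lambda\|\nabla b_j\|^2=a+b+o(b+1/n),\\
a^+=(1-\lambda)a+\lambda e,\qquad\hat v^+=(1-\lambda)\hat v-\tfrac12\lambda\nabla\varphi_j(v),
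\end{gather*}
where $0\le e=o(1/n)$. It follows that
\begin{equation}\label{eq:energy}
\|\hat v^+\|^2\le\|\hat v\|^2-\tfrac14\lambda\big(3b-a+o(b+1/n)\big).
\end{equation}
So $\|\hat v^+\|^2\le(1-c)\|\hat v\|^2+Ca^2+o(n^{-2})$ for some $c>0$. Since $a^+\ge(1-o(1))a$, we get $\|\hat v\|+\lambda\le Ca+o(1/n)$. Thus $na$ increases whenever it is small, and so $a\gtrsim1/n$. Consequently $\lambda\asymp a$, and
\[
\alpha:=(\varepsilon\hat v_1,\hat v_2,\hat v_3)/a
\]
is bounded. Let $\beta_j:=b_j(\hat v)/a$. The piece used maximizes $\beta_j$ up to $o(1)$. By \eqref{eq:energy}, $\|\hat v/a\|^2$ drops by a fixed amount whenever $\max_j\beta_j>0.4$. So $\max_j\beta_j\le0.4$ infinitely often.

The effect of each piece on $\alpha$ is as follows, where $c_6=(1+\beta_6)/(2+2\varepsilon^4)$.
\[
\begin{array}{c|c|l|l}
j&\beta_j&\text{jump}&\text{drift}\\\hline
1&3\alpha_1/2&\alpha_1\mapsto\alpha_1/2-1/3&\\
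2&-\alpha_1&\alpha_1\mapsto\alpha_1/2+1/2&\alpha_2\text{ gains }\lambda(3\beta_2-\alpha_2)/30\\
3&\alpha_2&\alpha_2\mapsto\alpha_2/2-1/2&\alpha_3\text{ gains }\lambda(\alpha_2-\alpha_3)\\
4&-\alpha_2&\alpha_2\mapsto\alpha_2/2+1/2&\\
5&\alpha_2+\alpha_3&\alpha_2,\alpha_3\text{ each lose }(1+\beta_5)/4&\\
6&\alpha_1-\varepsilon^3\alpha_3&\alpha_1\text{ loses }c_6,\ \alpha_3\text{ gains }\varepsilon c_6&
\end{array}
\]
A coordinate that jumps has an error $o(1)$. The other coordinates have errors $o(\lambda)$.

Call the total weight of node 2 in a period its \emph{length}. The whole run has infinite length. In a period of bounded length $\tau$, the errors $o(\lambda)$ add up to $o(1)$, and $a$ is multiplied by $e^{-\tau+o(1)}$. Pieces 1 and 2 drive $\alpha_1$ geometrically to the cycle $\{4/9,-1/9\}$. Pieces 3 and 4 drive $\alpha_2$ geometrically to the cycle $\{1/3,-1/3\}$.

\textbf{Step 3: Resets occur.} A \emph{reset} is a use of piece 5 at $(\alpha_2,\alpha_3)=(1/3,0)+o(1)$. We show that resets occur arbitrarily late. Consider periods of a large fixed length that start at later and later times with $\max_j\beta_j\le0.4$.

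The table shows by induction that, in such a period, $-2\le\alpha_1\le0.6$, $\alpha_2\le2.1$ and $-\varepsilon^3\alpha_3\le0.9$. Indeed, piece 2 raises $\alpha_2$ only when $\alpha_2\le\beta_2+o(1)$. Pieces 3 and 5 lower $\alpha_3$ only when $\alpha_3\ge-o(1)$, and they leave it above $-0.8$.

Each use of piece 6 raises $\alpha_3$ by at least $\varepsilon/3$. After boundedly many uses, $\alpha_3\ge-1$ for the rest of the period. A further use then requires $|\alpha_1|\le3\varepsilon^3$. It sends $\alpha_1$ close to $-1/2$, after which pieces 1 and 2 keep $|\alpha_1|\ge1/20$. So piece 6 is used boundedly often, and we may pass to a subperiod of any prescribed length in which it is not used.

Consider a part of this subperiod in which piece 5 is not used either. After twenty uses of pieces 1 and 2, $\alpha_1$ is close to its cycle, so piece 2 requires $|\alpha_2|\le0.13$. If such a use is later followed by piece 3 or 4, then $|\alpha_2|$ stays in $[0.2,0.6]$, and piece 2 is not used again. So the part consists of boundedly many runs of pieces $\{1,2\}$ and runs of pieces $\{3,4\}$. Each run has bounded length. In the first kind, the drift would otherwise raise $\alpha_2$ above $0.13$. In the second kind, it would raise $\alpha_3$ until piece 5 beats piece 3.

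We can therefore ensure any prescribed number of uses of piece 5. Each lowers the bounded quantity $\alpha_3$ by at least $1/4-o(1)$. So $\alpha_3$ rises by at least $1/8$ between some two consecutive uses. This takes a number of uses of piece 3 that tends to infinity, so one run brings $|\alpha_2|$ to $1/3+o(1)$. It stays there until piece 5 is used, because piece 2 occurs at most twenty more times. Also, $\alpha_3\le o(1)$ after the last use of piece 3. Piece 5 requires $\alpha_2+\alpha_3\ge|\alpha_2|-o(1)$, so the second of the two uses is a reset.

\textbf{Step 4: From one reset to the next.} Just after a reset, up to $o(1)$, we have $\alpha_1\in[-1/3,2/9]$, $\alpha_2=0$ and $\alpha_3=-1/3$.

\emph{Fast phase.} After at most one use of piece 6, pieces 1 and 2 alternate. Their weights approach $\frac{20}{27}a\varepsilon^{-2}$ and $\frac{30}{27}a\varepsilon^{-2}$. So piece 2 carries $3/5$ of the weight, and $\alpha_2$ grows at the rate $(1/3-\alpha_2)/50$ per unit length. It reaches $1/9+o(1)$ after length $\Theta+o(1)$, where $\Theta:=50\log(3/2)\in(20,20.3)$. Then piece 3 replaces piece 2.

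\emph{Slow phase.} Now $\alpha_2$ jumps to $-4/9+o(1)$, and $|\alpha_2|$ stays above $1/4$ while $\alpha_1$ rests at $-1/9+o(1)$. Pieces 3 and 4 alternate, with weights that approach $\frac43a$. So $\alpha_3$ grows at the rate $(1/3-\alpha_3)/2$ per unit length. It reaches $o(1)$ after length $2\log2+o(1)$, and the next reset takes place. The errors at this reset are produced afresh, so they do not accumulate, and the cycle repeats forever.

In a slow phase, $1/a$ grows by a factor $4+o(1)$, at about $4/3$ per round. So if the phase ends in round $n$ with $a=a_0$, then $n\ge1/(2a_0)$. In the next fast phase, $1/a$ grows by at least $0.4\varepsilon^{-2}$ per round. This phase thus lasts at most $3\varepsilon^2e^\Theta/a_0\le6\varepsilon^2e^\Theta n<0.01n$ rounds, in which the weights of node 1 add up to less than $0.1$.

Apply \eqref{eq:tilt} to the two phases separately. In each late cycle, $\min\{p,q\}$ is multiplied by at least
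\[
\tfrac1{16}e^{-0.3-6\log2-o(1)}>e^{-8},
\]
while $a$ is multiplied by less than $e^{-20}$. After enough cycles, this contradicts $q^2\le2a$.
\end{proof}

\end{document}
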